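\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=25mm,right=25mm]{geometry}
\usepackage{booktabs,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diversity}{div}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rs}{\rho^*}
\newcommand{\ra}{\bar\rho^*}

\title{Diversity Maximization in Euclidean Spaces of Any Dimension:\\
One-Pass $(\sqrt2+\epsilon)$-Core-sets of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity maximization asks for $k$ points of a dataset that are as spread out
as possible. For six standard diversity measures, Ceccarello, Pietracaprina,
Pucci and Upfal obtained near-exact core-sets in the Streaming and MapReduce
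models, of size exponential in the dimension. We study what can be achieved in
Euclidean space when the number of stored points may not depend on the
dimension. For every fixed $\epsilon>0$, we give a deterministic one-pass
algorithm that stores a number of points polynomial in $k$ and returns a
$(\sqrt2+\epsilon)$-core-set for all six measures at once. The degree of the
polynomial depends on $\epsilon$. For remote-clique, remote-star and
remote-bipartition we reduce the memory to linear in $k$, and we prove that this
is impossible for remote-edge. We also obtain the factor $\sqrt2+\epsilon$ in two
randomized MapReduce rounds, and the factor $\sqrt3+\epsilon$ with composable
core-sets. The constant $\sqrt2$ for streams and the constant $\sqrt3$ for
composable core-sets are optimal for remote-edge for every $k\ge2$, and for all
six measures when $k=2$. Solving the problem on the core-set takes time
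exponential in $k$, except for remote-clique, where a known approximation scheme
gives polynomial time. For the angular, Jaccard and $\ell_1$ distances, the
one-pass factor is $2+\epsilon$.
\end{abstract}

\section{Introduction}

A large dataset is often summarized by a few of its points, chosen to be far
from one another. This task, \emph{diversity maximization}, arises in search,
recommendation and data selection, where the points typically have thousands of
coordinates and are too numerous to store. This paper gives algorithms for it
that keep a number of points independent of the dimension.

\paragraph{Diversity Measures:}
The input is a set $S$ of $n$ points and an integer $k$. The goal is a $k$-subset
that maximizes one of the measures in Table~\ref{tab:measures}, which come from
the taxonomy of Chandra and Halld\'orsson~\cite{CH01}. For $k=2$ all six problems
ask for the diameter of $S$.

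\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Problem & Diversity of a $k$-set $X$\\
\midrule
remote-edge & smallest distance in $X$\\
remote-tree & weight of a minimum spanning tree of $X$\\
remote-cycle & length of a shortest tour of $X$\\
remote-clique & sum of the distances over all unordered pairs in $X$\\
remote-star & smallest sum of distances from one point of $X$ to the others\\
remote-bipartition & weight of a lightest cut with sides of sizes
$\lfloor k/2\rfloor$ and $\lceil k/2\rceil$\\
\bottomrule
\end{tabular}
\caption{The six diversity measures.}\label{tab:measures}
\end{table}

\paragraph{Distance Metric:}
Ceccarello, Pietracaprina, Pucci and Upfal~\cite{CPPU17} showed that in doubling
dimension $D$ one can keep $(1/\epsilon)^{O(D)}k$ or $(1/\epsilon)^{O(D)}k^2$
points, depending on the measure, and lose only a factor $1+\epsilon$. They also
observed good behavior on $5{,}000$-dimensional data under the cosine distance,
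where this bound says nothing. We work in $\R^d$ with $d$ unrestricted, and then
transfer the results to the angular (cosine), Jaccard and $\ell_1$ distances.

\paragraph{Computation Models:}
A streaming algorithm reads the points once, in an arbitrary order. A MapReduce
algorithm spreads them over machines of small memory, which communicate in a few
rounds. In both models one first extracts a \emph{core-set}, a small subset that
contains a good solution. A core-set construction is \emph{composable} if it can
be applied separately to the parts of an arbitrary partition.

\paragraph{Related work.}
For general metrics, composable core-sets are due to Indyk et al.~\cite{IMMM14}
and Aghamolaei et al.~\cite{AFZ15}. Their factors for the six measures, tabulated
in~\cite{CPPU17}, range from $3$ to $18$. Further measures are treated
in~\cite{MN23}. Remote-edge has a one-pass $(2+\epsilon)$-approximation in any
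metric~\cite{BELVZ19}. The near-exact results that followed~\cite{CPPU17}, such
as~\cite{CEM18,PPZ26}, retain the exponential dependence on the dimension.

In high dimension the case $k=2$ is well understood. Agarwal and
Sharathkumar~\cite{AS15} gave a one-pass $(\sqrt2+\epsilon)$-approximation of the
diameter and proved that $\sqrt2$ is optimal. Their space bound was improved
in~\cite{HMV25}, and~\cite{GH26} considers streams with deletions. The method
compares each arriving point with a summary of the past and remembers the best
pair. For larger $k$ all $\binom k2$ distances matter together, and the value of
a point is not known when it arrives. To our knowledge, for general $k$ no
published one-pass algorithm with dimension-free memory has a ratio below $2$ for
any of the six measures.

\paragraph{Our contribution.}
We show that, for fixed $\epsilon$, the factor $\sqrt2+\epsilon$ is attainable
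for every $k$ and all six measures, with memory polynomial in $k$.
Table~\ref{tab:results} lists the bounds. The optimal factors for streams and for
composable core-sets turn out to differ, and a shared random sample lets two
MapReduce rounds beat every small composable core-set. The memory bounds also
reverse the picture of~\cite{CPPU17}, where one pass takes linear memory for
remote-edge and quadratic memory for remote-clique. Here linear memory suffices
for remote-clique, while remote-edge needs $\Omega(k^2)$ bits.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Model & Factor & All six measures & Clique, star, bipartition\\
\midrule
1 pass, deterministic & $\sqrt2+\epsilon$ & $k^{O_\epsilon(1)}$ & $O_\epsilon(k)$\\
2 rounds, randomized & $\sqrt2+\epsilon$ & $k^{O_\epsilon(1)}\sqrt{n\log n}$
 & $O_\epsilon(\sqrt{kn\log n})$\\
composable core-set & $\sqrt3+\epsilon$ & $(k/\epsilon)^{O(\epsilon^{-4})}$ & \\
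\bottomrule
\end{tabular}
\caption{Core-set factors in $\R^d$ and number of points stored per machine.}
\label{tab:results}
\end{table}

The algorithms discard a point only when it lies in a ball whose boundary carries
many stored points in nearly orthogonal directions. This is a geometric version
of the sunflower method~\cite{ER60}, and it already gives $\sqrt3$. To reach
$\sqrt2$, the offset of a discarded point from the center of its ball must not
point away from the earlier centers. Enforcing this creates new centers, hence
new constraints, and the process need not stop. The main step is to break this
circle. We arrange the centers in levels and show that each center needs only
$O_\epsilon(1)$ constraints to account for an entire other level, however large
that level is.

Several ingredients are classical. We shrink a ball by shifting its center as
in~\cite{BC03}, and we approximate the nearest point of a convex hull as
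in~\cite{Gil66}. The inequalities behind $\sqrt2$ and $\sqrt3$ appear, for the
diameter, in~\cite{GIV01,AS15,EK89}. The handling of the unknown scale
follows~\cite{CCFM04,MK08,CPPU17}, and the two-round algorithm is an instance of
sample-and-prune~\cite{KMVV15}.

The results have three limitations. First, the dependence on $\epsilon$ is
severe, so the algorithms are not meant to be practical. Second, we turn a
core-set into a solution with the same ratio by exhaustive search, except for
remote-clique. Third, for the five measures other than remote-edge we prove
optimality of the constants only at $k=2$.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:char} gives
sufficient conditions for a core-set. Sections~\ref{sec:stream}
and~\ref{sec:mr} present the streaming and MapReduce algorithms, and
Section~\ref{sec:linear} reduces their memory. Section~\ref{sec:other} treats
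other distances and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $S$ is a set of $n\ge k\ge2$ distinct points and $0<\epsilon\le1$.
Until Section~\ref{sec:other} the points lie in $\R^d$. For a measure
$\diversity$, let $\diversity_k(S)$ be its largest value on a $k$-subset of $S$.

\begin{definition}[\cite{IMMM14,CPPU17}]
A set $T\subseteq S$ with $|T|\ge k$ is a \emph{$\beta$-core-set} if
$\diversity_k(T)\ge\diversity_k(S)/\beta$. A map $c$ with $c(S)\subseteq S$
computes a \emph{$\beta$-composable core-set} if $\bigcup_i c(S_i)$ is a
$\beta$-core-set of $\bigcup_i S_i$ whenever the $S_i$ are disjoint and have at
least $k$ points each.
\end{definition}

Let $\rs=\rs(S)$ be the optimal remote-edge value, and let $\ra$ be the largest
average pairwise distance in a $k$-subset. Then $\rs\le\ra$, and neither quantity
increases when we pass to a subset. The farthest-first algorithm {\sc GMM}
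returns $k$ points at mutual distance at least $\rs/2$~\cite{RRT94}. Twice the
smallest of these distances is a number $R(S)$ with
\[
\rs(S)\le R(S)\le 2\rs(S).
\]

Upper bounds on memory count vectors of $\R^d$ and assume exact real arithmetic,
including eigenvector computations in Section~\ref{sec:linear}. Lower bounds for
streams count bits. The notation $O_\epsilon$ hides a dependence on $\epsilon$
alone. We fix an accuracy parameter $\eta$ such that $1/\eta$ is an integer and
$\eta\le1/64$.

\section{Core-set characterization}\label{sec:char}

As in~\cite{IMMM14,CPPU17}, we map a solution to \emph{proxies} in the core-set.
In high dimension the proxies cannot be close to the original points, so we
control only their mutual distances. For an injection $p:X\to T$ and
$\beta\ge1$, define the \emph{loss} of a pair as
\[
\lambda(x,y)=\max\{0,\;d(x,y)/\beta-d(p(x),p(y))\}.
\]

\begin{lemma}\label{lem:core}
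Let $T\subseteq S$ be sets in any metric space.
\begin{enumerate}
\item[(a)] If every $k$-set $X\subseteq S$ has an injection into $T$ with all
losses at most $\delta\rs$, then
$\diversity_k(T)\ge(1/\beta-\delta)\diversity_k(S)$ for all six measures.
\item[(b)] If every $k$-set $X\subseteq S$ has an injection into $T$ with
$\sum_{y\ne x}\lambda(x,y)\le\delta(k-1)\ra$ for all $x\in X$, then
$\diversity_k(T)\ge(1/\beta-3\delta)\diversity_k(S)$ for remote-clique,
remote-star and remote-bipartition.
\end{enumerate}
\end{lemma}
\begin{proof}
Each measure is the least weight of a graph in some family, and all graphs of the
family have the same number $m$ of edges. Take $X$ optimal. A graph of the family
on $p(X)$ weighs at least $\diversity_k(S)/\beta$ minus the losses of its edges.

In case (a) these losses total at most $m\delta\rs$. An optimal remote-edge
solution shows that $\diversity_k(S)\ge m\rs$.

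In case (b) let $K=\binom k2\ra$, and let $Y$ be a $k$-set of clique weight $K$.
All losses total at most $\delta K$, and those of a star total at most
$2\delta K/k$. By the triangle inequality through its center, every star of $Y$
weighs at least $K/(k-1)$. Now consider a balanced cut $(Q,Z)$ of $Y$. Averaging
the triangle inequality over $Z$ bounds the weight inside $Q$ by
$(|Q|-1)/|Z|\le1$ times the weight of the cut, and likewise for $Z$. So the cut
weighs at least $K/3$. For each of the three measures, the losses are therefore
at most $3\delta\diversity_k(S)$.
\end{proof}

We obtain proxies from the following objects.

\begin{definition}
A \emph{flower} of scale $R$ consists of a center $c\in\R^d$, a number
$s\in[0,R^2]$, and a set $P\subseteq S$ of \emph{petals} with
$s-\eta^2R^2\le\|p-c\|^2\le s$ for all $p\in P$. It \emph{covers} $x$ if
$\|x-c\|^2\le s$. It is \emph{spread} if $|P|\ge2k/\eta$ and
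$\ip{p-c}{p'-c}\le\eta R^2$ for all distinct $p,p'\in P$.
\end{definition}

For a petal $p$ and a point $q$, put
$\xi(p,q)=\max\{0,\ip{p-c}{q-c}\}/\|q-c\|$, with $\xi(p,c)=0$. Note that
$\xi(p,q)\le R$.

\begin{lemma}\label{lem:replace}
For a petal $p$ of a flower of scale at most $R$, a point $q$ and a number
$t\ge0$,
\[
\sqrt{t+\|p-q\|^2}\ \ge\ \sqrt{t+s+\|c-q\|^2}-2\xi(p,q)-\eta R.
\]
\end{lemma}
\begin{proof}
Let $A^2=t+s+\|c-q\|^2$ and $E=2\xi(p,q)+\eta R$. We may assume $A>E$. Then
\[
t+\|p-q\|^2\ge A^2-2\xi(p,q)A-\eta^2R^2\ge A^2-EA\ge(A-E)^2. \qedhere
\]
\end{proof}

Suppose that every $x\in S\setminus T$ is covered by a designated flower
$(c_x,s_x,P_x)$ of scale at most $R$, with $P_x\subseteq T$. For $x\in T$ put
$c_x=x$ and $s_x=0$. Define
\[
\Delta(x,y)=\sqrt{s_x+\|c_x-c_y\|^2+s_y}.
\]
This is roughly the distance between typical petals of the two flowers.

Given a $k$-set $X$, we construct proxies by the following \emph{replacement
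process}. Each $x\in X\cap T$ is its own proxy. The other points are handled one
at a time. For such an $x$ we choose a petal $p(x)\in P_x$ different from the
current $c_y$ of every $y\in X\setminus\{x\}$. We record
$\xi_{xy}=\xi(p(x),c_y)$ for these $y$, and then reset $(c_x,s_x)$ to $(p(x),0)$.
For $x\in T$ let $\xi_{xy}=0$. The map $p$ is injective. Each pair is affected by
at most two replacements, so Lemma~\ref{lem:replace} gives
\begin{equation}\label{eq:process}
\|p(x)-p(y)\|\ge\Delta(x,y)-2\xi_{xy}-2\xi_{yx}-2\eta R,
\end{equation}
where $\Delta$ always refers to the values before any replacement.

\begin{lemma}\label{lem:select}
If all designated flowers are spread, every $k$-set $X\subseteq S$ has an
injection $p:X\to T$ with $\|p(x)-p(y)\|\ge\Delta(x,y)-6\sqrt\eta R$ for all
$x\ne y$.
\end{lemma}
\begin{proof}
Consider a spread flower of scale $R'\le R$ and a point $q$. Suppose that $m\ge1$
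petals have $\xi(p,q)\ge\sqrt{2\eta}R'$. The sum of their offsets $p-c$ has norm
at least $m\sqrt{2\eta}R'$ and at most $\sqrt{m+m^2\eta}\,R'$. Hence
$m\le1/\eta$.

At each step of the replacement process, the $k-1$ other centers thus rule out at
most $(k-1)(1/\eta+1)<2k/\eta$ petals. Choosing any remaining petal ensures
$\xi_{xy}\le\sqrt{2\eta}R$ for all $y$. Now apply~\eqref{eq:process} and
$4\sqrt{2\eta}+2\eta\le6\sqrt\eta$.
\end{proof}

It remains to cover the input with few flowers and to compare $\Delta(x,y)$ with
$\|x-y\|$.

\section{Applications to data streams}\label{sec:stream}

We first describe a structure for a given scale $R$, normalized to $R=1$. The
unknown scale is dealt with afterwards.

\paragraph{The flower tree.}
Let $H=\eta^{-2}$, $s_t=1-t\eta^2$ and $L=2k/\eta$. The structure is a rooted
forest. A node $\nu$ has a center $c_\nu$, a list of at most $L$ petals, and a
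list $W_\nu$ of \emph{directions}. Directions are vectors of norm at most $1$,
and $W_\nu$ contains $0$ from the start. Each direction has at most one child,
and nothing is ever removed from a list. A point $x$ is processed as follows.
\begin{enumerate}
\item Go to the first root whose center is within distance $1$ of $x$. If there
is none, create a root with center $x$ and go there. Roots have depth $0$.
\item At a node $\nu$ of depth $t$, look for the first $w\in W_\nu$ with
$\|x-c_\nu-\eta w\|^2\le s_{t+1}$. If there is one, go to its child, creating it
with center $c_\nu+\eta w$ if necessary, and repeat this step.
\item Otherwise $x$ \emph{stops} at $\nu$. If $\nu$ already has $L$ petals,
\emph{discard} $x$. If not, \emph{store} $x$ as a petal and append $x-c_\nu$ to
$W_\nu$.
\end{enumerate}
Since $s_{H+1}<0$, the depth is at most $H$. The root centers are input points at
mutual distance greater than $R$. So there are fewer than $k$ roots if $R$ is at
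least the optimal remote-edge value of the input, and only one if $R$ is at least
its diameter. A discarded point creates no node and leaves the structure
unchanged.

\begin{lemma}\label{lem:stop}
If $x$ stops at a node $\nu$ of depth $t$, then
$s_t-\eta^2<\|x-c_\nu\|^2\le s_t$, and $\ip{x-c_\nu}{w}<\eta$ for every $w$ in
$W_\nu$ at that moment.
\end{lemma}
\begin{proof}
The upper bound is the condition for entering $\nu$. As $x$ stops, we have
$\|x-c_\nu-\eta w\|^2>s_t-\eta^2$ for all $w\in W_\nu$. Taking $w=0$ gives the
lower bound. Expanding the square gives
$2\eta\ip{x-c_\nu}{w}<\|x-c_\nu\|^2-s_t+\eta^2+\eta^2\|w\|^2\le2\eta^2$.
\end{proof}

Hence a node with $L$ petals is a spread flower with $s=s_t$, and it covers the
points discarded at it. We designate this flower for those points.

\paragraph{Guards.}
To make a point $z$ a \emph{guard} of $\nu$ means to append the unit vector
$(c_\nu-z)/\|c_\nu-z\|$ to $W_\nu$, or to do nothing if $z=c_\nu$. By
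Lemma~\ref{lem:stop}, every point $x$ that stops at $\nu$ afterwards satisfies
\begin{equation}\label{eq:guard}
\ip{x-c_\nu}{c_\nu-z}\le\eta\|c_\nu-z\|.
\end{equation}
The \emph{guarded} tree applies two further rules, immediately after each
creation of a node.
\begin{description}
\item[Rule 1.] The centers of all older nodes of the same depth become guards of
the new node.
\item[Rule 2.] Every node $\nu$ keeps a \emph{pivot} $z$ for each depth
$j\in\{0,\dots,H\}$. The nodes $\mu$ of depth $j$ with $\|c_\mu-c_\nu\|\le5$,
possibly including $\nu$, are \emph{presented} to $\nu$ in order of creation, as
soon as both nodes exist. The first of them sets $z=c_\mu$. For each later one,
if $\ip{c_\mu-z}{c_\nu-z}>\eta$, then $z$ moves to the point of the segment
$[z,c_\mu]$ closest to $c_\nu$. Every position of $z$ becomes a guard of $\nu$.
\end{description}

\begin{lemma}\label{lem:pivot}
Right after $\mu$ is presented to $\nu$, the pivot $z$ is a convex combination of
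the centers presented to it so far, and $\ip{c_\mu-z}{c_\nu-z}\le\eta$. Each
pivot takes at most $1+2500/\eta^2$ positions.
\end{lemma}
\begin{proof}
The first claim is clear. The inequality holds if the pivot was just initialized
or did not move. If it moved, it is the projection of $c_\nu$ on a segment
containing $c_\mu$, so the inner product is at most $0$.

Suppose the pivot moves from $z$. Let $a=c_\mu-z$, so $\|a\|\le10$. The point
$z+\eta a/100$ lies on the segment, and
\[
\|z+\eta a/100-c_\nu\|^2\le\|z-c_\nu\|^2-2\eta^2/100+\eta^2/100.
\]
Thus each move lowers $\|z-c_\nu\|^2$ by at least $\eta^2/100$, and this quantity
starts at $25$ or less.
\end{proof}

The number of positions does not depend on the number of nodes presented. This is
why the structure stays small.

\begin{lemma}\label{lem:size}
Suppose that a guarded tree has $r$ roots and that each node receives at most $b$
directions from its petals. Then the number of nodes at each depth, and the
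number of directions at each node, are at most $(r+b+O(\eta^{-4}))^{2^H}$.
\end{lemma}
\begin{proof}
Let $B=1+b+(H+1)(1+2500/\eta^2)$, and let $n_t$ be the final number of nodes of
depth $t$. Such a node has at most $n_t+B$ directions, so
$n_{t+1}\le n_t(n_t+B)$. Therefore $n_{t+1}+B\le(n_t+B)^2$, and by induction
$n_t+B\le(r+B)^{2^t}$.
\end{proof}

With $r<k$ and $b=L$, the whole structure holds $k^{2^{O(\eta^{-2})}}$ vectors.
The next lemma is the purpose of the guards.

\begin{lemma}\label{lem:pair}
Let $T\subseteq S$ contain the points stored by a guarded tree of scale $R$, and
suppose that this tree discarded all points of $S\setminus T$. Then for all
distinct $x,y\in S$,
\[
\Delta(x,y)\ge\|x-y\|/\sqrt2-6\sqrt\eta R.
\]
\end{lemma}
\begin{proof}
Take $R=1$. If $x\in T$, then
$\|x-y\|\le\|x-c_y\|+\sqrt{s_y}\le\sqrt2\Delta(x,y)$, and the case $y\in T$ is
symmetric. So assume that $x$ was discarded at a node $\mu$, and that $y$ was
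discarded later at a node $\nu$. If $\|c_\mu-c_\nu\|>5$, then
$\|x-y\|\le\|c_\mu-c_\nu\|+2\le\sqrt2\Delta(x,y)$.

Otherwise $\mu$ was presented to $\nu$ before $y$ stopped. Let $z$ be the
position of the pivot right after this presentation. It is a guard of $\nu$ and
lies within distance $5$ of $c_\nu$. By~\eqref{eq:guard},
\[
\|y-z\|^2\le s_y+\|c_\nu-z\|^2+10\eta.
\]
The point $z$ may have been computed after $x$ was discarded. However, it is a
convex combination of $c_\mu$ and centers of older nodes of the depth of $\mu$,
all within distance $10$ of $c_\mu$. By Rule~1, those centers have been guards of
$\mu$ since its creation. Averaging~\eqref{eq:guard} over them gives
$\ip{x-c_\mu}{c_\mu-z}\le10\eta$, whence
\[
\|x-z\|^2\le s_x+\|c_\mu-z\|^2+20\eta.
\]
Finally, Lemma~\ref{lem:pivot} gives
\[
\|c_\mu-z\|^2+\|c_\nu-z\|^2=\|c_\mu-c_\nu\|^2+2\ip{c_\mu-z}{c_\nu-z}
\le\|c_\mu-c_\nu\|^2+2\eta.
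\]
Together these bounds yield
\[
\|x-y\|^2\le2\|x-z\|^2+2\|y-z\|^2\le2\Delta(x,y)^2+64\eta.
\]
So $\|x-y\|\le\sqrt2\Delta(x,y)+8\sqrt\eta$, and the lemma follows.
\end{proof}

By Lemmas~\ref{lem:select} and~\ref{lem:pair}, in this situation every $k$-set
has an injection into $T$ whose losses for $\beta=\sqrt2$ satisfy
\begin{equation}\label{eq:loss}
\lambda(x,y)\le12\sqrt\eta R.
\end{equation}

\paragraph{Finding the scale.}
We run a variant of the doubling algorithm~\cite{CCFM04}, with delegates as
in~\cite{CPPU17}. It maintains a number $\phi$, initially $0$, and a partition of
the points seen so far into fewer than $k$ clusters. The cluster centers are
input points at mutual distance greater than $\phi$, and each point is within
$2\phi$ of its center. Each cluster retains $k$ of its points, or all of them if
it has fewer. Let $D$ be the set of retained points.

A new point joins a cluster whose center is within $2\phi$, or else opens a new
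one. If there are now $k$ clusters, let $g>\phi$ be the smallest distance between
their centers, and raise $\phi$ to $2g$. Keep a maximal set of centers at mutual
distance greater than $2g$, and merge each other cluster into one whose center is
kept and lies within $2g$ of its own. At least one cluster disappears. Points are
now within $2g+2g$ of their centers, so the invariants are restored.

Since $g\le\rs(S)$, we always have $\phi\le2\rs(S)$. Moreover, any $k$ points
seen so far include two at distance at most $4\phi$. Also,
\begin{equation}\label{eq:delegates}
\text{any $k$ or fewer points seen so far inject into $D$, each moving by at most $4\phi$.}
\end{equation}

We keep one guarded tree for every power of two $R$ with
$4\phi\le R<\phi/\eta$. When the arrival of $x$ raises $\phi$, the trees whose
scale falls below this range are dropped. Each tree that enters the range is
started on the set $D$ as it was before $x$ arrived. Then all current trees
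process $x$. There are $O(\log(1/\eta))$ trees at any time, each with fewer than
$k$ roots.

At the end $\phi>0$, because $n\ge k$. We output the set $T$ of points stored by
the tree of smallest scale $R$. This scale satisfies $R<8\phi$.

\begin{theorem}\label{thm:stream}
For any stream of points in $\R^d$, this deterministic one-pass algorithm
computes a set that is a $(\sqrt2+\epsilon)$-core-set for all six measures. It
stores $k^{2^{O(\epsilon^{-4})}}$ vectors.
\end{theorem}
\begin{proof}
Let $\phi_0$ be the value of $\phi$ just before the output tree was started. Its
scale $R$ was then above the range, so $\phi_0\le\eta R$. Take a $k$-set
$X\subseteq S$. By~\eqref{eq:delegates}, we can move its points that arrived
before the start to distinct points of the initial set $D$, each by at most
$4\eta R$. The result is a $k$-subset of the input of the tree, to
which~\eqref{eq:loss} applies. The composed injection has losses at most
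\[
12\sqrt\eta R+8\eta R/\sqrt2\le13\sqrt\eta R\le208\sqrt\eta\,\rs,
\]
because $R<8\phi\le16\rs$. Choose $\eta=\Theta(\epsilon^2)$ small enough and
apply Lemma~\ref{lem:core}(a). The memory bound follows from Lemma~\ref{lem:size}
and $|D|\le k^2$.
\end{proof}

\paragraph{Streaming Algorithm.}
The time per point is polynomial in $d$ and in the number of stored vectors.
After the pass, exhaustive search on $T$ returns a
$(\sqrt2+\epsilon)$-approximate solution, in time independent of $n$.
Alternatively, any sequential $\alpha$-approximation can be run on $T$, for an
overall ratio of $(\sqrt2+\epsilon)\alpha$.

\section{Applications to MapReduce}\label{sec:mr}

We use the model of~\cite{KSV10}. In each round, a possibly randomized map step
sends every item to one or more reducers, which then work independently. Let
$M_L$ bound the memory of one reducer and $M_T$ the total memory.

Without any coordination between the parts of the input, the tree without guards
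gives the following.

\begin{theorem}\label{thm:composable}
In $\R^d$ there is a deterministic $(\sqrt3+\epsilon)$-composable core-set, valid
for all six measures, of size $(k/\epsilon)^{O(\epsilon^{-4})}$.
\end{theorem}
\begin{proof}
On each part $S_i$ run the flower tree of scale $R(S_i)$ without guards, and
return the stored points. There are fewer than $k$ roots and each node has at
most $L+1$ children, so at most $k(L+1)^{H+1}$ points are stored.

All scales are at most $2\rs$, where $\rs$ refers to the union of the parts. By
the Cauchy--Schwarz inequality,
\[
\|x-y\|\le\sqrt{s_x}+\|c_x-c_y\|+\sqrt{s_y}\le\sqrt3\,\Delta(x,y).
\]
Lemma~\ref{lem:select} therefore gives losses at most $12\sqrt\eta\,\rs$ for
$\beta=\sqrt3$. Take $\eta=\Theta(\epsilon^2)$ and apply Lemma~\ref{lem:core}(a).
\end{proof}

\paragraph{MapReduce Algorithm.}
To do better, we let all reducers build the same guarded tree from a common
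sample.

\begin{theorem}\label{thm:mr}
Let $M=k^{2^{O(\epsilon^{-4})}}$. There is a randomized two-round algorithm that,
with probability $1-O(1/n)$, collects in one reducer a
$(\sqrt2+\epsilon)$-core-set for all six measures, using
$M_L=O(\sqrt{nM\log n})$ and $M_T=O(n)$.
\end{theorem}
\begin{proof}
Let $M\ge16k$ bound the size of a guarded tree with fewer than $k$ roots, and put
$q=\sqrt{M\ln n/n}$. If $q\ge1$, the whole input fits in one reducer. Otherwise
split it arbitrarily into $\lceil1/q\rceil$ parts of size at most
$\lceil qn\rceil$. Include each point in a sample $A$ independently with
probability $q$. Each reducer receives one part and all of $A$. Since
$qn\ge M\ln n$, a Chernoff bound gives $k+2\le|A|\le2qn$ with probability
$1-O(1/n)$.

Each reducer starts an empty guarded tree of scale $R=R(A)$. Call a point a
\emph{violator} if it is not stored but would be stored if it were processed
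next. While $A$ contains a violator, the reducer processes the first one in a
fixed order. This stops after at most $M$ steps, with the same tree in all
reducers. The stored points and the violators of all parts are then sent to one
reducer. They form the set $T$.

All points of $S\setminus T$ could now be processed, one after another, and would
be discarded without changing the tree. Hence~\eqref{eq:loss} holds. Since
$R\le2\rs(S)$, Lemma~\ref{lem:core}(a) with $\eta=\Theta(\epsilon^2)$ gives the
factor.

It remains to bound the number of violators. The final tree is determined by two
points that define $R$ and by the sequence of at most $M$ stored points. There
are at most $n^{M+3}$ such descriptions, and each has a fixed set of violators in
$S$. If this set has more than $(M+4)\ln n/q$ elements, then $A$ misses it with
probability at most $n^{-M-4}$. The final tree has no violator in $A$. By a union
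bound, with probability at least $1-1/n$ we have
$|T|\le M+(M+4)\ln n/q=O(qn)$. Each of the $O(1/q)$ reducers thus holds $O(qn)$
vectors.
\end{proof}

\section{Saving memory: spectral flowers}\label{sec:linear}

The size of the tree is superlinear in $k$ because it has up to $k-1$ roots and
because every petal contributes a direction. For remote-clique, remote-star and
remote-bipartition we remove both causes. By Lemma~\ref{lem:core}(b), it is
enough to control the losses on average.

The \emph{spectral tree} is the guarded tree with the following change to Step~3,
again stated for $R=1$. A node with center $c$ holds $L=k/\eta$ petals, divided
in order of arrival into $1/\eta$ groups of size $k$. Individual petals
contribute no direction. When a group $G$ is completed, we form the matrix
\[
\Sigma_G=\frac1k\sum_{p\in G}(p-c)(p-c)^{\top}
\]
and take an orthonormal eigenbasis by a deterministic rule. For every basis
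vector $v$ with eigenvalue at least $\eta$, we append $v$ and $-v$ to the
directions. Since $\tr\Sigma_G\le1$, a node receives at most $2/\eta^2$
directions in this way.

Lemmas~\ref{lem:stop}--\ref{lem:pair} remain valid, since their proofs do not use
how the directions are derived from the petals. Full nodes are still flowers,
although they need not be spread. By Lemma~\ref{lem:size}, a spectral tree with
one root holds $2^{2^{O(\eta^{-2})}}k$ vectors.

\begin{lemma}\label{lem:spectral}
Assume the hypotheses of Lemma~\ref{lem:pair} for a spectral tree, and let
$k\ge\eta^{-2}$. Then every $k$-set $X\subseteq S$ has an injection into $T$
whose losses for $\beta=\sqrt2$ satisfy
\[
\sum_{y\ne x}\lambda(x,y)^2\le(k-1)\,(15\eta^{1/4}R)^2\qquad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
Take $R=1$ and consider a full node. Let $p$ be a petal that arrived after a
group $G$ was completed. By Lemma~\ref{lem:stop}, $|\ip{p-c}{v}|<\eta$ for each
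direction $v$ taken from $G$. The remaining eigenvalues are below $\eta$, so
$(p-c)^\top\Sigma_G(p-c)\le\eta^2+\eta\le2\eta$. Thus
$\tr(\Sigma_G\Sigma_{G'})\le2\eta$ for distinct groups, while
$\tr(\Sigma_G^2)\le1$. The average $\Sigma$ of the $1/\eta$ matrices therefore
has $\tr(\Sigma^2)\le3\eta$, and its largest eigenvalue is at most
$\theta:=2\sqrt\eta$. It follows that, for every point $q$, the mean of
$\xi(p,q)^2$ over all petals is at most $\theta$.

We run the replacement process with random choices. When $x$ is handled, call a
petal $p$ \emph{eligible} if it differs from the other current centers and
$\sum_{y\ne x}\xi(p,c_y)^2\le4\theta(k-1)$. The first condition excludes at most
an $\eta$ fraction of the petals. By Markov's inequality, the second excludes at
most a quarter. So at least half are eligible, and we choose $p(x)$ uniformly
among them.

By construction, $\sum_y\xi_{xy}^2\le4\theta(k-1)$ for every $x$. Now fix $y$.
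The terms of $\sum_x\xi_{xy}^2$ lie in $[0,1]$, and each has conditional
expectation at most $2\theta$ given the earlier choices. By Azuma's inequality,
this sum exceeds $4\theta(k-1)$ with probability at most
\[
e^{-2\theta^2(k-1)}=e^{-8\eta(k-1)}\le e^{-4\sqrt k}<1/k.
\]
Hence some outcome satisfies both bounds for all points of $X$.

By~\eqref{eq:process} and Lemma~\ref{lem:pair},
$\lambda(x,y)\le2\xi_{xy}+2\xi_{yx}+7\sqrt\eta$. Therefore
\[
\sum_{y\ne x}\lambda(x,y)^2\le3(16\theta+16\theta+49\eta)(k-1)
\le225\sqrt\eta\,(k-1). \qedhere
\]
\end{proof}

To work with a single root we set aside a few distant points. Cevallos,
Eisenbrand and Morell~\cite{CEM18} use a similar split into a main cluster and
outliers.

\begin{lemma}\label{lem:anchor}
Let $Y\subseteq S$ have $k$ points, and let $a\in Y$ minimize
$\sum_{y\in Y}\|a-y\|$. If $k$ points of $S$ are at distance at least $\phi$ from
$a$, then $\phi\le4\ra$.
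\end{lemma}
\begin{proof}
Averaging over the choice of $a$ shows that the sum is at most $(k-1)\ra$. So at
least $\lceil k/2\rceil$ points of $Y$ lie within $2\ra$ of $a$. Assume
$\phi>2\ra$. Take $\lceil k/2\rceil$ of these points and $\lfloor k/2\rfloor$ of
the distant ones. At least half of the pairs in this $k$-set are at distance at
least $\phi-2\ra$. Hence $(\phi-2\ra)/2\le\ra$.
\end{proof}

\begin{theorem}\label{thm:linear}
For remote-clique, remote-star and remote-bipartition, Theorem~\ref{thm:stream}
holds with memory $M=2^{2^{O(\epsilon^{-8})}}k$, and Theorem~\ref{thm:mr} holds
with the same $M$.
\end{theorem}
\begin{proof}
Take $\eta=\Theta(\epsilon^4)$ small enough. If $k<\eta^{-2}$, the earlier
theorems already give the claimed bounds, so assume $k\ge\eta^{-2}$.

\emph{Streaming.} Put the first $k$ points in a buffer and choose $a$ among them
as in Lemma~\ref{lem:anchor}. Each later point is added to the buffer, and the
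buffered point closest to $a$ is \emph{released}. Let $\phi$ be the largest
distance from $a$ of a released point, and let $D$ hold the first $k$ released
points, or all of them if there are fewer. Then $\phi$ never decreases,
$\phi\le4\ra$, and~\eqref{eq:delegates} holds for the released points.

We feed the released points to spectral trees, which are started and dropped as
in Section~\ref{sec:stream}. The released points have diameter at most $2\phi$,
so every tree has one root. We output the buffer together with the points stored
by the tree of smallest scale $R$, where $R<8\phi\le32\ra$. If $\phi=0$ at the
end, then at most one point was released and we output everything.

As in Theorem~\ref{thm:stream}, moving the early points into the initial set $D$
adds at most $6\eta R$ to each loss. Lemma~\ref{lem:spectral} then gives, for all
$x\in X$,
\begin{equation}\label{eq:avg}
\sum_{y\ne x}\lambda(x,y)^2\le(k-1)(\delta\ra)^2,\qquad\delta=512\,\eta^{1/4}.
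\end{equation}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:core}(b) applies.

\emph{MapReduce.} Choose $a$ among the first $k$ points of the sample $A$ as in
Lemma~\ref{lem:anchor}. Put the $k$ points of $A$ farthest from $a$ directly in
$T$, and never count them as violators. Let $R$ be twice the largest distance
from $a$ to the rest of $A$. Then $0<R\le8\ra$, and a spectral tree of scale $R$
built from the rest of $A$ has one root. The proof of Theorem~\ref{thm:mr} goes
through with the $k$ extra points added to the description of the tree, and
Lemma~\ref{lem:spectral} again gives~\eqref{eq:avg}.
\end{proof}

Remote-clique has a polynomial-time approximation scheme for distances of
negative type, which include Euclidean distances in any dimension~\cite{CEZ16}.
Running it on $T$ gives, for fixed $\epsilon$, a one-pass polynomial-time
$(\sqrt2+\epsilon)$-approximation that keeps $O_\epsilon(k)$ points during the
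pass.

\section{Applications to other distances}\label{sec:other}

A metric has \emph{negative type} if its square root embeds isometrically in a
Hilbert space. The $\ell_1$, Hamming and angular distances have this
property~\cite{DL97}, and so does the Jaccard distance~\cite{GL86}.

\begin{theorem}\label{thm:negative}
In every metric of negative type, Theorems~\ref{thm:stream}, \ref{thm:mr}
and~\ref{thm:linear} hold with factor $2+\epsilon$, where memory counts stored
input points.
\end{theorem}
\begin{proof}
Run the algorithms on the embedded points, whose distances are $\sqrt{d(x,y)}$.
The embedding need not be known. Centers and pivots are affine combinations of
stored points, and directions are linear combinations of their differences. So
all inner products that the algorithms need are determined by distances.

Let $\lambda$ be the losses in the embedded space, and let $0<\delta<1$. For
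$A,\lambda\ge0$ we have
$\max\{0,A-\lambda\}^2\ge A^2-2A\lambda\ge(1-\delta)A^2-\lambda^2/\delta$. With
$A=\sqrt{d(x,y)/2}$ this gives
\[
d(p(x),p(y))\ge(1-\delta)\,d(x,y)/2-\lambda(x,y)^2/\delta.
\]
The square of the embedded $\rs$ equals the original $\rs$. By Jensen's
inequality, the square of the embedded $\ra$ is at most the original $\ra$.
Hence the bound $\lambda\le\delta\rs$ in the embedded space yields hypothesis (a)
of Lemma~\ref{lem:core} in the original metric, with $\beta=2/(1-\delta)$.
Likewise,~\eqref{eq:avg} yields hypothesis (b). Take $\delta=\Theta(\epsilon)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix $0<\gamma<1/4$. For large $d$, random sign vectors give a set
$U\subseteq\{\pm1/\sqrt d\}^d$ of size $2N-1$, with $N=e^{\Omega(\gamma^2d)}$, in
which distinct vectors satisfy $|\ip{u}{u'}|\le\gamma$. We use two standard
results. Set disjointness on $N$ elements needs $\Omega(N)$ bits of randomized
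communication~\cite{KS92}. The index problem on $N$ bits needs $\Omega(N)$ bits
of randomized one-way communication~\cite{KNR99}. The streaming bounds below
apply to algorithms that succeed with probability at least $2/3$.

The first bound is essentially that of~\cite{AS15}. We include it for
completeness.

\begin{theorem}\label{thm:lb-stream}
For every $k\ge2$, an algorithm that approximates remote-edge in $\R^d$ within a
factor less than $\sqrt{2/(1+\gamma)}$ in $h$ passes needs $\Omega(N/h)$ bits.
For $k=2$ this holds for all six measures.
\end{theorem}
\begin{proof}
Reserve two vectors of $U$ that are always in the stream. Alice inserts a subset
of the others, and Bob inserts the negatives of another such subset. The diameter
is $2$ if the subsets intersect, and at most $\sqrt{2+2\gamma}$ otherwise. For
$k>2$, add $k-2$ points far from each other and from the rest. The remote-edge
optimum is then the diameter of the original points.
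\end{proof}

For $k=2$ the same instances show that the constant $2$ in
Theorem~\ref{thm:negative} is optimal for streams. Under the angular distance the
two cases give $\pi$ and $\pi/2+O(\gamma)$. Under the Hamming distance they give
$d$ and at most $(1+\gamma)d/2$. For the Jaccard distance, view the sign vectors
as sets and add $\lceil d/\gamma\rceil$ common elements to all of them.

\begin{theorem}\label{thm:lb-comp}
For $2\le k\le N$, a $\beta$-composable core-set for remote-edge in $\R^d$ that
keeps at most $N/3$ points of each $N$-point set has
$\beta\ge\sqrt{3/(1+2\gamma)}$. For $k=2$ this holds for all six measures.
\end{theorem}
\begin{proof}
Let $c$ be the core-set map. Choose uniformly at random two sets
$U_1,U_2\subseteq U$ of size $N$ with exactly one common element $v$.
Independently, let $a=\sum_{u\in U}n_uu$, where the $n_u$ are independent and
uniform in $\{1,2,3,4\}$. Put $b=a+v$ and
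\[
S_1=\{a-u:u\in U_1\},\qquad S_2=\{b+u:u\in U_2\}.
\]
These sets are disjoint, and their points $a-v$ and $b+v$ are at distance $3$.

Given $a$ and $U_1$, the vector $v$ is uniform in $U_1$. So $a-v\in c(S_1)$ with
probability at most $1/3$. Given $U_2$ and $v$, the law of $b$ is within total
variation distance $1/4$ of the law of $a$. So $b+v\in c(S_2)$ with probability
at most $1/3+1/4$. Hence there is an outcome in which both points are dropped.

In that outcome, two retained points of the same part are within
$\sqrt{2+2\gamma}$. Two retained points of different parts differ by $v+u+u'$ for
three distinct vectors of $U$, so they are within $\sqrt{3+6\gamma}$. This proves
the case $k=2$.

For $k>2$, add a third part made of $k-2$ groups of $k$ points. Give each group
diameter at most $1$, and place it far from all other points. The optimum is
still at least $3$. Any $k$ retained points include two from one group or two
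from $S_1\cup S_2$.
\end{proof}

Finally, Theorem~\ref{thm:linear} does not extend to remote-edge.

\begin{theorem}\label{thm:lb-k2}
A one-pass $1.45$-approximation for remote-edge needs $\Omega(k^2)$ bits, even in
dimension $O(\log k)$ with coordinates of $O(\log k)$ bits. In particular,
storing $O(k)$ points does not suffice.
\end{theorem}
\begin{proof}
Take orthonormal vectors $e_i$ for $i\in\{1,\dots,k+1\}$ and $u_A$ for the
two-element subsets $A$ of this range. Let $\sigma^2=7/4$. Alice holds a family
of such subsets. For each member $A=\{i,j\}$ she inserts
$w_A=\sigma u_A+e_i+e_j$. One fixed subset is always in the family and is never
queried. Bob holds a subset $B$ and inserts the $k-1$ points
$q_i=-\sigma u_B+3e_i$ for $i\notin B$.

If $B$ is in the family, then $w_B$ and Bob's points are $k$ points with all
squared distances equal to $18$. Suppose that it is not, and consider any $k$
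points. If two of them are Alice's, their squared distance is at most
$2\sigma^2+4=7.5$. Otherwise they consist of all of Bob's points and one $w_A$
with $A\ne B$. For $i\in A\setminus B$ we then have
$\|w_A-q_i\|^2=2\sigma^2+5=8.5$.

Since $\sqrt{18/8.5}>1.455$, the algorithm solves the index problem on
$\binom{k+1}{2}-1$ bits. Only $O(k^3)$ points can occur. A fixed
Johnson--Lindenstrauss map~\cite{JL84} followed by rounding sends them to
dimension $O(\log k)$, with coordinates of $O(\log k)$ bits. It changes distances
by a factor within $1\pm0.001$, which keeps the gap above $1.45$.
\end{proof}

\end{document}
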